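\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\sM}{\mathcal M}
\newcommand{\sL}{\mathcal L}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ts}{t_{\mathrm s}}
\newcommand{\td}{t_{\mathrm d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Volatility density estimation under correlated noise\\ and the critical line $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stationary volatility density in the discrete-time bivariate stochastic volatility model whose Gaussian innovations have a constant correlation $\rho$. Brenner Miguel treated $\rho=0$ by Mellin deconvolution, for weighted $\mathbb L^2$ risks with parameters $c_1,c_2>3/4$. We determine how far this theory extends. For $0<|\rho|<1$ and $c_1,c_2>1/2$, the Mellin transform of the noise has a zero if and only if $(c_1-3/4)(c_2-3/4)<0$ or $c_1=c_2=3/4$. The method therefore tolerates every such correlation on its whole range, whereas in dimension three it can fail at $\bm c=(1,1,1)$. We also find the exact exponential decay of the transform. Under geometric mixing and a moment condition, with $\rho$ unknown and bounded away from $\pm1$, we then derive minimax risks for every $\bm c\in\R^2$, including the unweighted risk. On Mellin--Sobolev balls we obtain the exact constant, which depends on neither $\bm c$ nor $\rho$. On analytic classes we obtain the rate up to logarithmic factors, and its exponent deteriorates exactly when $\min(c_1,c_2)<3/4$.
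\end{abstract}

\section{Introduction}\label{sec:intro}

We ask how accurately the stationary density $f$ of an unobserved volatility sequence $\bm X_j=(X_{j,1},X_{j,2})^T$ on $\R_+^2=(0,\infty)^2$ can be recovered from the returns
\begin{equation}\label{eq:model}
\bm D_j=\begin{pmatrix}\sqrt{X_{j,1}}\,\xi_{j,1}\\ \sqrt{X_{j,2}}\,\xi_{j,2}\end{pmatrix},\qquad
\bm\xi_j\sim \mathrm N\left(\bm 0,\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right),\qquad j=1,\dots,n.
\end{equation}
Errors are measured in the norm $\|h\|_{\bm c}^2:=\int_{\R_+^2}|h(\bm x)|^2x_1^{2c_1-1}x_2^{2c_2-1}d\bm x$, where $\bm c\in\R^2$. The choice $\bm c=(1,1)^T$ gives the usual risk for the density of the log-volatility, and $\bm c=(1/2,1/2)^T$ gives the unweighted risk for $f$.

Volatility densities were first estimated by deconvolving logarithms of squared returns, see \cite{vESvZ,CGC} and, for multivariate densities, \cite{vES}. The noise is super smooth. For such noise, optimal rates go back to \cite{Fan} and sharp constants to \cite{Efr,BT}, while \cite{CL} treats anisotropic problems with independent noise coordinates. The Mellin transform was brought to multiplicative errors in \cite{BG,BMCJ,BMa}. Brenner Miguel \cite{BM} applied it to bivariate volatility, with a spectral cut-off on rectangles.

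The results of \cite{BM} for volatility have three limitations. They concern $\rho=0$, where the Mellin transform of the noise is a product of Gamma functions and visibly has no zeros. By Remark~2.4 there, the risk bound needs $c_1,c_2>3/4$ and the data-driven bound needs $c_1,c_2>7/8$, which rules out the unweighted risk. Finally, there are no lower bounds.

We address these three points in model \eqref{eq:model}. The value $3/4$, which enters \cite{BM} through a moment of the $\chi^2_1$ law, turns out to be critical in two further senses. First, for $\rho\ne0$ and $c_1=c_2$, the Mellin transform of the noise has zeros on the line $3/4$ and nowhere else. Second, on classes of analytic densities, under the mixing and moment assumptions below, the minimax risk is
\[
n^{-1/(1+\lambda+\eta)}\quad\text{up to logarithmic factors.}
\]
Here $\lambda$ is an explicit function of the class and the correlation, and $\eta>0$ if and only if $\min(c_1,c_2)<3/4$. A data-driven estimator attains this rate for every $\bm c$, so the exponent is unaffected by the threshold $7/8$. On Mellin--Sobolev balls the restriction on $\bm c$ can be removed without any loss, even in the constant.

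The hypergeometric formula for absolute moments of a bivariate normal vector is due to \cite{Nab}. Locating zeros through Green's identity is a classical device, see \cite{Hil}, and critical line theorems for other special functions appear in \cite{Pol,BN}. We do not know an earlier description of the zeros, or a uniform two-sided bound, for these moments with two complex exponents. Signs of returns were used to recover information on $\rho$ in \cite{HRS}. Our selection rule is that of \cite{Lep}, and the lower bounds use two oscillating hypotheses, in the spirit of \cite{Fan,BT}.

The rest of this section fixes the model. Section~\ref{sec:est} describes the Mellin transform of the noise and the estimator. Section~\ref{sec:mm} contains the lower bounds, and Section~\ref{sec:ex} gives examples and counterexamples. The proofs are in the Appendix.

\paragraph{Stochastic volatility model}
Squaring \eqref{eq:model} componentwise gives $\bm Y_j=\bm X_j\bm U_j$, with $Y_{j,l}:=D_{j,l}^2$ and $U_{j,l}:=\xi_{j,l}^2$. Let $g_\rho$ be the density of $\bm U_1$. It depends on $\rho$ only through $|\rho|$. For $\rho=0$ this is the $\chi^2$ error model of \cite[Section~4]{BM}, which arises in continuous time with $\bm X_j$ the scaled integrated volatility. For general $\rho$ it is the constant correlation model of \cite{HRS,Dan}, with a non-parametric volatility law.

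Our lower bounds concern the class of stationary sequences described next. We do not claim them for a continuous volatility process sampled with vanishing step. In that regime local averaging is known to give polynomial rates in related problems \cite{LTT,MS}.

\paragraph{Assumptions on the noise and the volatility}
Fix $\bm c\in\R^2$, $0\le\rho_-\le\rho_+<1$, $q\ge2$, $M\ge1$ and $L,\beta_0,\beta_1>0$. We write $\bm x^{\bm z}:=x_1^{z_1}x_2^{z_2}$ and $\bm 1:=(1,1)^T$.
\begin{enumerate}
\item[$(\mathbf B_0)$] The $\bm\xi_j$ are i.i.d.\ and independent of $(\bm X_j)$, and $\rho_-\le|\rho|\le\rho_+$.
\item[$(\mathbf B_1)$] $(\bm X_j)$ is strictly stationary with $\beta$-mixing coefficients $\beta(j)\le\beta_0e^{-\beta_1j}$, $j\ge1$.
\item[$(\mathbf B_2)$] $\|f\|_{\bm c}^2\le L$ and $\E(\bm X_1^{q(\bm c-\bm 1)})\le M$.
\end{enumerate}
For $q=2$, the moment in $(\mathbf B_2)$ is the one needed in \cite[Proposition~4.2]{BM}. For $\bm c=\bm 1$ the moment condition is void. We set
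\begin{equation}\label{eq:eta}
\kappa:=\frac{1}{\max\{1,\,4-4\min(c_1,c_2)\}},\qquad \eta:=\frac{1-\kappa}{q-1}.
\end{equation}

\section{Volatility density estimation under correlated noise}\label{sec:est}

\paragraph{The Mellin transform of the noise}
Let $\sM_{\bm c}[h](\bm t):=\int_{\R_+^2}\bm x^{\bm c-\bm1+i\bm t}h(\bm x)d\bm x$ for $\bm t\in\R^2$. Plancherel's identity reads $\|h\|_{\bm c}^2=(4\pi^2)^{-1}\int|\sM_{\bm c}[h]|^2$. The transform $\sM_{\bm c}[g_\rho]$ exists if and only if $c_1,c_2>1/2$. Spectral cut-off estimators divide by it, and assumption [G0] of \cite{BM} requires that it has no zero.

\begin{thm}[Zeros of the Mellin transform]\label{thm:zeros}
Let $0<|\rho|<1$ and $c_1,c_2>1/2$. Then $\sM_{\bm c}[g_\rho]$ has a zero in $\R^2$ if and only if
\[
(c_1-\tfrac34)(c_2-\tfrac34)<0\qquad\text{or}\qquad c_1=c_2=\tfrac34 .
\]
\end{thm}

Thus [G0] holds for all $|\rho|<1$ throughout the range $c_1,c_2>3/4$ of \cite{BM}. To describe the size of the transform, put $\ts:=|t_1+t_2|$, $\td:=|t_1-t_2|$ and
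\begin{equation}\label{eq:H}
H_\rho(\bm t):=\frac\pi2\,\ts+\int_{|\rho|}^1\frac{\sqrt{(\td^2(1-u^2)-\ts^2)_+}}{1-u^2}\,du .
\end{equation}

\begin{lem}\label{lem:H}
For $|\rho|<1$, the function $H_\rho$ is even, positively homogeneous of degree one, positive outside $\bm0$ and $\pi$-Lipschitz. It is non-increasing in $|\rho|$. Moreover $H_0(\bm t)=\frac\pi2(|t_1|+|t_2|)$, and $H_\rho(\bm t)=H_0(\bm t)$ whenever $t_1t_2\ge0$.
\end{lem}

Write $g_\rho=g_\rho^++g_\rho^-$, where $g_\rho^\pm$ is the sub-density of $\bm U_1$ on the event $\{\pm\xi_{1,1}\xi_{1,2}>0\}$.

\begin{thm}[Decay of the Mellin transform]\label{thm:decay}
Let $\mathcal C\subset(1/2,\infty)^2$ be compact. There is $N=N(\mathcal C,\rho_+)$ such that for all $\bm c\in\mathcal C$, $|\rho|\le\rho_+$ and $\bm t\in\R^2$,
\begin{equation}\label{eq:up}
|\sM_{\bm c}[g^+_\rho](\bm t)|+|\sM_{\bm c}[g^-_\rho](\bm t)|\le(2+|\bm t|)^Ne^{-H_\rho(\bm t)} .
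\end{equation}
If in addition $c_1,c_2\ge3/4$, then
\begin{equation}\label{eq:low}
|\sM_{\bm c}[g_\rho](\bm t)|\ge(c_1+c_2-\tfrac32)\,(2+|\bm t|)^{-N}e^{-H_\rho(\bm t)} .
\end{equation}
\end{thm}

On the exponential scale, uncorrelated noise is therefore the worst case. For example, $H_\rho(t,-t)=2|t|\arccos|\rho|$.

\paragraph{Estimation strategy}
Put $\ell:=\log n$, $\bm\theta:=\bm c-\bm1$, $H:=H_{\rho_-}$ and $\mathcal K_n:=\{1,\dots,\lfloor\ell/2\rfloor\}$. The signs $\sgn(D_{j,1}D_{j,2})$ are i.i.d.\ with mean $\frac2\pi\arcsin\rho$. We let $\widehat\rho$ be the point of $[\rho_-,\rho_+]$ closest to
\[
\Big|\sin\Big(\frac{\pi}{2n}\sum_{j=1}^n\sgn(D_{j,1}D_{j,2})\Big)\Big| .
\]
We cut off along level sets of $H$, and smooth the cut-off so that it becomes an entire function. For $k\in\mathcal K_n$ and $\bm z\in\mathbb C^2$ let
\[
\Phi_k(\bm z):=\frac1{2\pi}\int_{\{H\le k\}}\exp\Big(\frac12\sum_{l=1}^2(z_l-\theta_l-iv_l)^2\Big)d\bm v,
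\qquad R_k:=(\sqrt n\,e^{-k})^{1/(q-\kappa)} .
\]
With $\widehat\sM(\bm t):=n^{-1}\sum_{j=1}^n\bm Y_j^{i\bm t}$, the estimator is
\begin{equation}\label{eq:est}
\widehat f_k(\bm x):=\frac{\ind\{\bm x^{\bm\theta}\le R_k\}}{4\pi^2}\int_{\R^2}\bm x^{-\bm1-i\bm t}\,\frac{\Phi_k(i\bm t)\,\widehat\sM(\bm t)}{\sM_{\bm1}[g_{\widehat\rho}](\bm t)}\,d\bm t .
\end{equation}
It uses the transform of the noise at $\bm 1$ only, so it is defined even when $\sM_{\bm c}[g_\rho]$ is not. Let $\bm Z$ be a standard normal vector in $\R^2$. Then $\Phi_k(\bm\theta+i\bm t)=\PP(H(\bm t+\bm Z)\le k)$. We define the approximation $f_k$ and, for $\chi>0$, the noise level $\sigma_k$ by
\[
\sM_{\bm c}[f_k](\bm t):=\PP(H(\bm t+\bm Z)\le k)\,\sM_{\bm c}[f](\bm t),\qquad
\sigma_k:=\ell^\chi R_k^{1-q}=\ell^\chi\Big(\frac{e^{2k}}n\Big)^{1/(2+2\eta)} .
\]

\begin{thm}[Upper bound of the risk]\label{thm:upper}
Let $(\mathbf B_0)$--$(\mathbf B_2)$ hold. There are $\chi_0$, depending only on $\bm c$ and $\rho_+$, and $n_0$, depending only on the constants in the assumptions, such that for $\chi\ge\chi_0$, $n\ge n_0$ and $k\in\mathcal K_n$,
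\[
\big(\E\|\widehat f_k-f\|_{\bm c}^2\big)^{1/2}\le\|f-f_k\|_{\bm c}+\sigma_k .
\]
\end{thm}

In particular, $k_n:=\lfloor\ell/2-\sqrt\ell\rfloor$ gives a consistent estimator for every $\bm c\in\R^2$.

\paragraph{Data-driven choice of $k$}
Let $\widehat k$ be the smallest $k\in\mathcal K_n$ such that $\|\widehat f_k-\widehat f_{k'}\|_{\bm c}\le4\sigma_{k'}$ for all $k'\in\mathcal K_n$ with $k'\ge k$. This rule uses $\bm c$, $q$ and $\rho_\pm$, but no information on the smoothness of $f$.

\begin{thm}[Data-driven choice of $k$]\label{thm:adapt}
Under the conditions of Theorem~\ref{thm:upper}, with a numerical constant $C$,
\[
\E\|\widehat f_{\widehat k}-f\|_{\bm c}^2\le C\min_{k\in\mathcal K_n}\big(\|f-f_k\|_{\bm c}^2+\sigma_k^2\big).
\]
\end{thm}

\begin{rem}\label{rem:cont}
The restriction on $\bm c$ can also be lifted in the continuous-time model of \cite{BM}, where $\rho=0$. Assume $(\mathbf A_0)$--$(\mathbf A_3)$ of that paper with exponentially decreasing mixing coefficients. Let the density $f_{\bm V}$ of the spot volatility satisfy $\|f_{\bm V}\|_{\bm c}^2\le L$, and let both $\bm V_0$ and $\bm X_1$ satisfy the moment bound in $(\mathbf B_2)$. Compute \eqref{eq:est} from $n$ scaled returns of length $\Delta$, taken $\lceil2/\Delta\rceil$ steps apart. Then Theorem~\ref{thm:upper} holds for $f=f_{\bm V}$ with the extra summand $C\ell^3R_k\sqrt\Delta$. Hence $\widehat f_{k_n}$ is consistent if $\Delta\le n^{-\varepsilon}$ for some $\varepsilon>0$.
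\end{rem}

\section{Lower bounds and minimax risks}\label{sec:mm}

We consider densities in the ellipsoid $(4\pi^2)^{-1}\int a\,|\sM_{\bm c}[f]|^2\le L$ for two kinds of weight $a$.
\begin{enumerate}
\item[$(\mathbf O)$] Ordinary smooth: $a(\bm t)=1+|t_1|^{2s_1}+|t_2|^{2s_2}$ with $s_1,s_2>0$. We put $s:=\min(s_1,s_2)$, and $\gamma_{\bm s}:=\max(1,2^{2s-1})$ if $s_1=s_2$, while $\gamma_{\bm s}:=1$ otherwise.
\item[$(\mathbf S)$] Super smooth (analytic): $a(\bm t)=e^{2|\bm t|_*}$ for an arbitrary norm $|\cdot|_*$ on $\R^2$. We put
\[
\lambda:=\max_{\bm t\ne\bm0}\frac{H_{\rho_-}(\bm t)}{|\bm t|_*}.
\]
\end{enumerate}
Let $\mathcal R_n:=\inf_{\widehat f}\sup\E\|\widehat f-f\|_{\bm c}^2$. The infimum runs over all estimators based on the signed returns $\bm D_1,\dots,\bm D_n$. The supremum runs over all models satisfying $(\mathbf B_0)$--$(\mathbf B_2)$ with $f$ in the ellipsoid. Let $\mathcal R_n^\circ\le\mathcal R_n$ be the same quantity when the $\bm X_j$ are i.i.d.\ and $\rho=\rho_-$ is known.

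\begin{thm}[Lower bound of the risk]\label{thm:lower}
Let $\bm c\in\R^2$. Under $(\mathbf O)$,
\[
\mathcal R_n^\circ\ge(1+o(1))\,L\gamma_{\bm s}\Big(\frac\pi{\log n}\Big)^{2s}.
\]
Under $(\mathbf S)$ there is $C>0$ such that $\mathcal R_n^\circ\ge(\log n)^{-C}n^{-1/(1+\lambda+\eta)}$ for all large $n$.
\end{thm}

The estimators of Section~\ref{sec:est} match these bounds.

\begin{cor}[Minimax risks]\label{cor:mm}
Let $\bm c\in\R^2$.
\begin{enumerate}
\item[(i)] Under $(\mathbf O)$, $\mathcal R_n=(1+o(1))L\gamma_{\bm s}(\pi/\log n)^{2s}$, and $\widehat f_{k_n}$ attains this risk.
\item[(ii)] Under $(\mathbf S)$, $\mathcal R_n=n^{-1/(1+\lambda+\eta)}(\log n)^{O(1)}$, and $\widehat f_{\widehat k}$ with $\chi\ge\chi_0$ attains this rate up to a power of $\log n$.
\end{enumerate}
\end{cor}

The term $\eta$ has a simple cause. An innovation close to zero produces a small return whatever the volatility is, and such returns hide the part of $f$ near the axes. Below $3/4$ the loss gives this part enough weight to determine the rate. Since $\eta>0$ for every finite $q$, no moment condition of the form $(\mathbf B_2)$ removes the effect.

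\section{Examples and counterexamples}\label{sec:ex}

\subsection{Examples of rates}

\paragraph{Unweighted risk}
For $\bm c=(1/2,1/2)^T$ and $q=2$ we have $\eta=1/2$. Under $(\mathbf S)$ the exponent is $2/(3+2\lambda)$. It stays below $2/3$ however smooth the class is. For $c_1,c_2\ge3/4$ the exponent tends to $1$ as $\lambda\to0$.

\paragraph{Correlation can improve the rate}
Let $|\bm t|_*=\gamma_{\mathrm s}\ts+\gamma_{\mathrm d}\td$ with $\gamma_{\mathrm s},\gamma_{\mathrm d}>0$. These numbers measure smoothness in the product and in the ratio of the two volatilities. By \eqref{eq:H}, $H_\rho(\bm t)\le\frac\pi2\ts+\td\arccos|\rho|$, with equality if $\ts\td=0$. Hence
\[
\lambda=\max\Big\{\frac{\pi}{2\gamma_{\mathrm s}},\frac{\arccos\rho_-}{\gamma_{\mathrm d}}\Big\}.
\]
If $\gamma_{\mathrm d}<\gamma_{\mathrm s}$, every $\rho_->0$ gives a strictly better exponent than $\rho_-=0$.

\paragraph{Rectangles can lose a power of $n$}
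Let $\rho_\pm=0$ and $\bm c=\bm1$. Let the $\bm X_j$ be i.i.d.\ with independent Gamma coordinates of integer shape, the stationary law in the Cox--Ingersoll--Ross example of \cite{BM}. By Stirling's formula, the cut-off on $[-k_1,k_1]\times[-k_2,k_2]$ has squared bias at least of order $e^{-\pi k_1}+e^{-\pi k_2}$. For $k_1,k_2\ge1$ its variance is of order $e^{\pi(k_1+k_2)}/n$. These three terms have product $1/n$, so every rectangle has risk at least of order $n^{-1/3}$. On the other hand, $\|f-f_k\|_{\bm 1}^2\le Ck^Ce^{-2k}$. By Theorem~\ref{thm:adapt}, the risk of $\widehat f_{\widehat k}$ is at most $n^{-1/2}$ times a power of $\log n$.

\subsection{Limits of the approach}

\begin{prop}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item[(i)] There is a non-degenerate centred normal vector $(\xi_1,\xi_2,\xi_3)$ with unit variances and equal correlations such that $\E\prod_{l=1}^3(\xi_l^2)^{it_l}=0$ for some $\bm t\in\R^3$.
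\item[(ii)] If $|\rho|\ne|\rho'|$, there are densities $f\ne f'$ such that $(f,\rho)$ and $(f',\rho')$, with i.i.d.\ volatilities, give the same law to the squared returns $(\bm Y_j)$.
\item[(iii)] If $\rho$ in \eqref{eq:model} is replaced by a random $\rho_j$, with $(\bm X_j,\rho_j)$ i.i.d.\ of unknown joint law, then $f$ is not identified by the law of the signed returns $(\bm D_j)$.
\end{enumerate}
\end{prop}

\paragraph{Comment}
By (i), two is the largest dimension in which [G0] holds at $\bm c=\bm 1$ for all correlation matrices. By (ii), the signs, which \cite{BM} discards, are needed once the correlation is unknown. By (iii), constancy of the correlation cannot simply be dropped.

\section{Appendix}

\subsection{Useful inequalities and notation}

The following form of Bernstein's inequality is a consequence of \cite[Theorem~3.4]{Pin}.

\begin{lem}\label{lem:bern}
Let $T_1,\dots,T_m$ be independent centred random elements of a separable Hilbert space, with $\|T_j\|\le A$ and $\sum_j\E\|T_j\|^2\le V$. Then for $u>0$,
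\[
\PP\Big(\Big\|\sum_jT_j\Big\|\ge u\Big)\le2\exp\Big(-\frac{u^2}{2V+2Au/3}\Big).
\]
\end{lem}

For $u=\ell\sqrt V+\ell^2A$ the right-hand side is at most $2e^{-3\ell^2/8}$. We also use that $m$ terms of a stationary $\beta$-mixing sequence, taken $d$ steps apart, have a law within total variation distance $m\beta(d)$ of the product law. This follows from the definition by induction.

The statistical proofs are written in logarithmic coordinates. The map $h\mapsto h(e^{y_1},e^{y_2})e^{y_1+y_2}$ sends $f$, $g_\rho$, $g_\rho^\pm$ to functions that we call $p$, $e_\rho$, $e_\rho^\pm$. It turns $\|\cdot\|_{\bm c}$ into $\|w\,\cdot\|_2$, where $w(\bm y):=e^{\langle\bm\theta,\bm y\rangle}$. With $\sL h(\bm z):=\int e^{z_1y_1+z_2y_2}h(\bm y)d\bm y$ we have $\sM_{\bm c}[f](\bm t)=\sL p(\bm\theta+i\bm t)$. We abbreviate $m_\rho:=\sL e_\rho$ and $m_\rho^\pm:=\sL e_\rho^\pm$. Note that $w^\zeta(h_1*h_2)=(w^\zeta h_1)*(w^\zeta h_2)$ for real $\zeta$.

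\subsection{Proofs of Section \ref{sec:est}}

\begin{proof}[Proof of Lemma \ref{lem:H}]
For $0\le v\le1$ we have $\int_0^v\sqrt{v^2-u^2}\,(1-u^2)^{-1}du=\frac\pi2(1-\sqrt{1-v^2})$. So for $\rho=0$ the integral in \eqref{eq:H} equals $\frac\pi2(\td-\ts)_+$, and $H_0=\frac\pi2\max(\ts,\td)=\frac\pi2(|t_1|+|t_2|)$. If $t_1t_2\ge0$, then $\td\le\ts$ and the integrand vanishes.

The integrand is non-decreasing in $\td$ and non-increasing in $\ts$. A change of either by $\varepsilon$ therefore changes the integral by no more than it does for $\rho=0$, which is at most $\pi\varepsilon/2$. For $\ts$, this change is opposite in sign to that of the first summand. Thus
\[
|H_\rho(\bm t+\bm v)-H_\rho(\bm t)|\le\tfrac\pi2(|v_1+v_2|+|v_1-v_2|)\le\pi|\bm v|.
\]
The remaining claims are immediate from \eqref{eq:H}.
\end{proof}

Theorems~\ref{thm:zeros} and~\ref{thm:decay} both rest on a differential equation in the correlation. For $c_1,c_2>1/2$ put
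\[
\bm z:=\bm c-\bm1+i\bm t,\quad \delta_l:=c_l-\tfrac34,\quad \delta:=\delta_1+\delta_2,\quad \alpha_l:=z_l+\tfrac14=\delta_l+it_l,\quad \mu:=\alpha_1+\alpha_2 .
\]

\begin{lem}\label{lem:ode}
With $u=\tanh x$, the functions $x\mapsto(\cosh x)^\mu m_u^\pm(\bm z)$ solve
\begin{equation}\label{eq:ode}
F''=QF,\qquad Q:=\mu^2u^2+(4\alpha_1\alpha_2+\tfrac14)(1-u^2).
\end{equation}
At $x=0$ they have value $m_0(\bm z)/2$ and derivative $\pm\pi^{-1}2^{z_1+z_2}\Gamma(z_1+1)\Gamma(z_2+1)$, where $m_0(\bm z)=\pi^{-1}2^{z_1+z_2}\Gamma(z_1+\frac12)\Gamma(z_2+\frac12)\ne0$. In particular,
\begin{equation}\label{eq:mG}
m_u(\bm z)=m_0(\bm z)(\cosh x)^{-\mu}G(x),
\end{equation}
where $G$ is the solution of \eqref{eq:ode} with $G(0)=1$ and $G'(0)=0$.
\end{lem}

\begin{proof}
In the Gaussian integral for $m_u^+$, substitute $\bm\xi=\sqrt{1-u^2}\,\bm y$ and expand $e^{uy_1y_2}$. For $|u|<1$ this gives
\[
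m_u^+(\bm z)=\frac{2^{z_1+z_2}}{2\pi}(1-u^2)^\mu S(u),\qquad
S(u):=\sum_{j\ge0}\Gamma\big(z_1+\tfrac{j+1}2\big)\Gamma\big(z_2+\tfrac{j+1}2\big)\frac{(2u)^j}{j!}.
\]
The coefficients of $S$ satisfy $(j+1)(j+2)S_{j+2}=(j+2z_1+1)(j+2z_2+1)S_j$. Hence
\[
(1-u^2)S_{uu}=(2\mu+2)uS_u+(4\alpha_1\alpha_2+\mu+\tfrac14)S .
\]
Since $\partial_x=(1-u^2)\partial_u$, this reads $S_{xx}=2\mu uS_x+(1-u^2)(4\alpha_1\alpha_2+\mu+\frac14)S$. Inserting $S=(\cosh x)^\mu F$ yields \eqref{eq:ode}, and $F$ is a constant multiple of $(\cosh x)^\mu m_u^+$. Finally, $m_u^-=m_{-u}^+$ and $Q$ is even. The initial values are read off from the series.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:zeros}]
By \eqref{eq:mG} we must decide whether $G(x)$ vanishes for some $\bm t$, where $x=\artanh|\rho|>0$.

\emph{Absence of zeros.} Let $\delta_1,\delta_2\ge0$ and $\delta>0$. We have $(\overline GG')'=|G'|^2+Q|G|^2$ and
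\[
\re(\overline\mu Q)=\delta|\mu|^2u^2+\big(4|\alpha_1|^2\delta_2+4|\alpha_2|^2\delta_1+\tfrac\delta4\big)(1-u^2)\ge\tfrac\delta4(1-u^2).
\]
Multiplying the first identity by $\overline\mu$ and integrating, we obtain
\begin{equation}\label{eq:green}
\re\big(\overline\mu\,\overline{G(x)}G'(x)\big)\ge\frac{\delta(1-\rho^2)}4\int_0^x\big(|G|^2+|G'|^2\big)>0 .
\end{equation}
So $G(x)\ne0$. The potential $Q$ is unchanged when $(\alpha_1,\alpha_2)$ is replaced by $(-\alpha_1,-\alpha_2)$. This settles the case $\delta_1,\delta_2\le0$, $\delta<0$ as well.

\emph{Existence of zeros.} Let $\bm t=r\bm v$ with $\bm v=(\cos\phi,\sin\phi)$. Let $r\to\infty$, with $\phi$ in a compact subset of $(0,\pi/2)$. Then $Q=-r^2P+irW+O(1)$ on $[0,x]$, where
\begin{align*}
P&:=(v_1+v_2)^2u^2+4v_1v_2(1-u^2)>0,\\
W&:=2\delta(v_1+v_2)u^2+4(\delta_1v_2+\delta_2v_1)(1-u^2).
\end{align*}
Put $\Psi:=r\int_0^x\sqrt P$, $J:=\int_0^xW/(2\sqrt P)$ and $\widetilde G:=(P(0)/P(x))^{1/4}\cosh(J+i\Psi)$. Differentiating in $x$ gives $\widetilde G''-Q\widetilde G=O(1)$, $\widetilde G(0)=1$ and $\widetilde G'(0)=0$. Gronwall's inequality, applied to $r^2P|G-\widetilde G|^2+|G'-\widetilde G'|^2$, shows that $G-\widetilde G=O(1/r)$. Thus, uniformly in $\phi$,
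\begin{equation}\label{eq:wkb}
(P(x)/P(0))^{1/4}G(x)=\cosh J\cos\Psi+i\sinh J\sin\Psi+O(1/r).
\end{equation}

If $\delta_1=\delta_2=0$, then $Q$ and $G$ are real. By \eqref{eq:wkb}, $G(x)$ changes sign as $r$ grows.

Now let $\delta_1\delta_2<0$. As $\phi\to0$, the part $2\delta_2v_1\int_0^x(1-u^2)/\sqrt P$ of $J$ tends to $\sgn(\delta_2)\infty$, because $\sqrt P\to u$. The other parts stay bounded. In the same way $J\to\sgn(\delta_1)\infty$ as $\phi\to\pi/2$. Choose $\phi_1<\phi_2$ at which $J$ has opposite signs, and use $(\phi,\Psi)$ as coordinates for $\bm t$. Consider the rectangle
\[
[\phi_1,\phi_2]\times[2\pi j+\tfrac\pi4,\,2\pi j+\tfrac{3\pi}4]
\]
for a large integer $j$. The real part of \eqref{eq:wkb} has opposite signs on one pair of opposite sides, and the imaginary part on the other pair. The Poincar\'e--Miranda theorem gives a zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:decay}]
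We may take $\rho\ge0$. Let $x=\artanh\rho$ and $T:=2+|\bm t|$. Constants $C$ depend only on $\mathcal C$ and $\rho_+$. As $T\ge2$, constant factors can be absorbed into $T^C$. Set
\[
Q_0:=\td^2(1-u^2)-\ts^2,\qquad I:=\int_0^x\sqrt{(Q_0)_+}=H_0(\bm t)-H_\rho(\bm t).
\]
The function $Q_0$ is non-increasing on $[0,x]$, and
\begin{equation}\label{eq:QQ}
|Q-Q_0|\le CT,\qquad \re Q-Q_0=\delta^2u^2+(4\delta_1\delta_2+\tfrac14)(1-u^2).
\end{equation}

\emph{Step 1: an energy estimate.} Let $\omega:=(|Q_0|+T)^{1/2}$. For a non-zero solution $F$ of \eqref{eq:ode} put $\mathcal E:=\omega^2|F|^2+|F'|^2$. Almost everywhere,
\[
\frac{|\mathcal E'|}{\mathcal E}\le\frac{2|\omega'|}{\omega}+\frac{|\omega^2+Q|}{\omega}\le\frac{2|\omega'|}\omega+2\sqrt{(Q_0)_+}+\frac{CT}\omega .
\]
Since $1\le\omega\le CT$ and $\omega$ has at most two monotone pieces, $\int_0^x|\omega'|/\omega\le C\log T$.

We also have $\int_0^xT/\omega\le C\log T$. Indeed, $T/\omega$ is bounded if $|\bm t|\le1$ or $\td\le\ts/2$. Otherwise $\td\ge T/C$, and $|Q_0|\ge\td^2(u-u_0)^2$ with $u_0:=\sqrt{(1-\ts^2/\td^2)_+}$. Then $T/\omega\le C(|u-u_0|+T^{-1/2})^{-1}$, and $dx\le C\,du$. Consequently, for $0\le x'\le x$,
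\begin{equation}\label{eq:energy}
\Big|\log\frac{\mathcal E(x)}{\mathcal E(x')}\Big|\le2\int_{x'}^x\sqrt{(Q_0)_+}+C\log T .
\end{equation}
For the two solutions in Lemma~\ref{lem:ode}, Stirling's formula gives $\mathcal E(0)\le T^Ce^{-2H_0(\bm t)}$. Taking $x'=0$ proves \eqref{eq:up}.

\emph{Step 2: growth of $G$.} Now let $\delta_1,\delta_2\ge0$. We may assume $\delta>0$, since \eqref{eq:low} is trivial otherwise. By \eqref{eq:green}, $G$ has no zero on $[0,x]$. Writing $G=|G|e^{i\vartheta}$ and using \eqref{eq:QQ}, we find
\[
|G|''=(\re Q+\vartheta'^2)|G|\ge Q_0|G| .
\]
Choose $x_1\in[0,x]$ such that $Q_0>0$ on $[0,x_1)$ and $Q_0\le0$ on $(x_1,x]$. On $[0,x_1)$ the function $y:=\cosh\int_0^{\cdot}\sqrt{Q_0}$ satisfies $y''\le Q_0y$, because $Q_0$ is non-increasing. Hence $|G|'y-|G|y'$ is non-decreasing there, and it vanishes at $0$. So $|G|\ge y$ on $[0,x_1]$, and $|G(x_1)|\ge e^I/2$. Put $\mathcal N:=|G|^2+|G'|^2$. Applying \eqref{eq:energy} to $F=G$ with $x'=x_1$ gives
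\begin{equation}\label{eq:N}
\mathcal N(x)\ge T^{-C}e^{2I}.
\end{equation}

\emph{Step 3: from $\mathcal N$ to $|G|$.} From $|\mathcal N'|\le CT^2\mathcal N$ we get $\mathcal N(x)\le1+CT^2\int_0^x\mathcal N$. Moreover,
\[
1=|G(0)|^2\le2|G(x)|^2+2x\int_0^x\mathcal N .
\]
Together with \eqref{eq:green}, these inequalities yield
\[
\mathcal N(x)\le2|G(x)|^2+C\delta^{-1}T^3|G(x)||G'(x)|\le C\delta^{-1}T^3|G(x)|\sqrt{\mathcal N(x)} .
\]
By \eqref{eq:N}, $|G(x)|\ge\delta T^{-C}e^I$. Stirling's formula gives $|m_0(\bm z)|\ge T^{-C}e^{-H_0(\bm t)}$, and \eqref{eq:low} follows from \eqref{eq:mG}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may take $\rho\ge0$. In this proof the exponent in $\ell^C$ depends only on $\bm c$ and $\rho_+$. All other constants are absorbed by taking $n\ge n_0$. Write $R=R_k$. Since $q-\kappa\ge1\ge\kappa$,
\begin{equation}\label{eq:R}
1\le R\le\sqrt n,\qquad \frac{Re^k}n\le\frac{R^{1-\kappa}e^k}{\sqrt n}=R^{1-q}.
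\end{equation}
For $\varrho\in[\rho_-,\rho_+]$ define
\[
K_k(\bm y):=\frac{e^{-|\bm y|^2/2}}{4\pi^2w(\bm y)}\int_{\{H\le k\}}e^{-i\langle\bm v,\bm y\rangle}d\bm v,\qquad
K_{k,\varrho}(\bm y):=\frac1{4\pi^2}\int_{\R^2} e^{-i\langle\bm t,\bm y\rangle}\frac{\Phi_k(i\bm t)}{m_\varrho(i\bm t)}d\bm t .
\]
Then $\sL K_k=\Phi_k$ and $K_{k,\varrho}*e_\varrho=K_k$. In logarithmic coordinates, $f_k$ becomes $K_k*p$, and $\widehat f_k$ becomes $n^{-1}\sum_jT_j(\widehat\rho)$, where
\[
T_j(\varrho):=\ind_{\{w\le R\}}\,K_{k,\varrho}(\cdot-\log\bm Y_j).
\]

\emph{Step 1: moving towards the critical line.} Let $\zeta\in\{0,\zeta_n\}$ with $\zeta_n:=\kappa(1-1/\ell)$. By \eqref{eq:eta}, $\zeta\theta_l\ge-\frac14+\frac1{4\ell}$ for $l=1,2$. Let $\bm z$ have imaginary part $\bm t$ and real part in the axis-parallel rectangle with corners $\bm0$ and $\zeta\bm\theta$. Lemma~\ref{lem:H} and \eqref{eq:low} give
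\[
|\Phi_k(\bm z)|\le e^{|\bm\theta|^2/2}\,\PP(H(\bm t+\bm Z)\le k)\le e^{|\bm\theta|^2/2}e^{-(H(\bm t)-k)_+^2/(2\pi^2)}
\]
and $|m_\varrho(\bm z)|^{-1}\le2\ell(2+|\bm t|)^Ne^{H(\bm t)}$. So $\Phi_k/m_\varrho$ is holomorphic near this set and has Gaussian decay on it. By Cauchy's theorem, the integral defining $K_{k,\varrho}$ can be moved to $\re\bm z=\zeta\bm\theta$, one variable at a time. Plancherel's identity then gives
\begin{equation}\label{eq:K}
\|w^\zeta K_{k,\varrho}\|_2^2=\frac1{4\pi^2}\int_{\R^2}\Big|\frac{\Phi_k}{m_\varrho}(\zeta\bm\theta+i\bm t)\Big|^2d\bm t\le\ell^Ce^{2k}.
\end{equation}
On $\{w\le R\}$ we have $w\le R^{1-\zeta}w^\zeta$. Hence $\|wT_j(\varrho)\|_2\le\ell^CR^{1-\zeta}e^k\,\bm Y_j^{\zeta\bm\theta}$. For $\zeta=\zeta_n$ we have $R^{\kappa-\zeta}\le e$ and $\E\bm X_1^{2\zeta\bm\theta}\le M$. Also $\E\bm U_1^{2\zeta\bm\theta}=O(\ell^2)$, because $4\zeta\theta_l\ge-1+1/\ell$. The two choices of $\zeta$ therefore yield
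\begin{equation}\label{eq:T}
\|wT_j(\varrho)\|_2\le\ell^CRe^k,\qquad\E\|wT_j(\varrho)\|_2^2\le\ell^CR^{2-2\kappa}e^{2k}.
\end{equation}

\emph{Step 2: the stochastic error.} The mixing coefficients of $(\bm Y_j)$ are at most those of $(\bm X_j)$. Split $\{1,\dots,n\}$ into residue classes modulo $\lceil\ell^2\rceil$. Compare each class with an i.i.d.\ sample and apply Lemma~\ref{lem:bern}. By \eqref{eq:R} and \eqref{eq:T}, for fixed $k$ and $\varrho$,
\begin{equation}\label{eq:dev}
\Big\|\frac wn\sum_{j=1}^n\big(T_j(\varrho)-\E T_j(\varrho)\big)\Big\|_2\le\ell^CR^{1-q}
\end{equation}
outside an event of probability at most $e^{-c_0\ell^2}$, where $c_0>0$ depends only on $\beta_1$.

The estimator $\widehat\rho$ takes at most $n+1$ values. By Hoeffding's inequality, $\PP(|\widehat\rho-\rho|>\ell/\sqrt n)\le2e^{-2\ell^2/\pi^2}$. A union bound gives an event $\Omega_n$ with $\PP(\Omega_n^c)\le n^{-6}$ on which $|\widehat\rho-\rho|\le\ell/\sqrt n$ and \eqref{eq:dev} holds for all $k\in\mathcal K_n$ and all possible values $\varrho$ of $\widehat\rho$.

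Next,
\[
\E T_1(\varrho)-\ind_{\{w\le R\}}K_k*p=\ind_{\{w\le R\}}K_{k,\varrho}*p*(e_\rho-e_\varrho).
\]
Differentiating the normal density in the correlation gives $\|w^{\zeta_n}(e_\rho-e_\varrho)\|_1=O(|\rho-\varrho|)$, since $2\zeta_n\theta_l\ge-1/2$. By Young's inequality and \eqref{eq:K}, the last display has weighted norm at most $\ell^CR^{1-\kappa}e^k|\rho-\varrho|$. Using \eqref{eq:R} again, we obtain on $\Omega_n$
\begin{equation}\label{eq:stoch}
\Big\|w\Big(\frac1n\sum_{j=1}^nT_j(\widehat\rho)-\ind_{\{w\le R\}}K_k*p\Big)\Big\|_2\le\ell^CR^{1-q}.
\end{equation}

\emph{Step 3: the truncation.} We have $|K_k(\bm y)|=O(k^2)\,e^{-|\bm y|^2/2}/w(\bm y)$. By Young's inequality and $(\mathbf B_2)$,
\[
\|w\ind_{\{w>R\}}K_k*p\|_2\le R^{1-q}\|w^qK_k\|_2\|w^qp\|_1\le\ell^3R^{1-q}.
\]
Together with \eqref{eq:stoch}, and for $\chi_0\ge1$ large enough, this shows that on $\Omega_n$
\begin{equation}\label{eq:good}
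\|\widehat f_k-f\|_{\bm c}\le\|f-f_k\|_{\bm c}+\sigma_k/2\qquad\text{for all }k\in\mathcal K_n .
\end{equation}
By \eqref{eq:T} we always have $\|\widehat f_k-f\|_{\bm c}\le n\ell^C+\sqrt L\le n^2$. So $\Omega_n^c$ contributes at most $n^{-2}\le\sigma_k^2/4$ to the risk, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adapt}]
The sequence $B_k:=\|f-f_k\|_{\bm c}\le\sqrt L$ is non-increasing, and $\sigma_k\le\sigma_{k+1}\le e\sigma_k$. Let $k^*$ be the smallest $k\in\mathcal K_n$ with $B_k\le\sigma_k$. It exists for $n\ge n_0$, because $\max_k\sigma_k\ge\ell/e$.

On $\Omega_n$, \eqref{eq:good} gives $\|\widehat f_k-f\|_{\bm c}\le2\sigma_k$ for all $k\ge k^*$. Hence $\widehat k\le k^*$ and $\|\widehat f_{\widehat k}-f\|_{\bm c}\le6\sigma_{k^*}$. For $k<k^*$ we have $B_k\ge B_{k^*-1}>\sigma_{k^*}/e$. Thus $\sigma_{k^*}\le e\max(B_k,\sigma_k)$ for every $k\in\mathcal K_n$. The event $\Omega_n^c$ is treated as before.
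\end{proof}

\begin{proof}[Proof of Remark \ref{rem:cont}]
The selected integrated volatilities satisfy $(\mathbf B_1)$ with constants free of $\Delta$. Steps 1 and 2 above remain valid with the law of $\log\bm X_1$ in place of $p$, and Step 3 applies to the density of $\log\bm V_0$. On $\{w\le R_k\}$, the convolutions of $K_k$ with these two laws differ in weighted norm by at most
\[
R_k\,\|\nabla K_k\|_2\;\E|\log\bm X_1-\log\bm V_0| .
\]
Here $\|\nabla K_k\|_2=O(k^3)$, and assumption $(\mathbf A_3)$ of \cite{BM} states that the expectation is $O(\sqrt\Delta)$. For the last claim, note that $R_{k_n}\le e^{\sqrt\ell+1}$.
\end{proof}

\subsection{Proofs of Section \ref{sec:mm}}

Let $b(k):=\sup\{1/a(\bm t):H(\bm t)\ge k\}\le1$ for $k\in\R$. Under $(\mathbf S)$ we have $b(k)\le e^{-2k/\lambda}$. Under $(\mathbf O)$ the weight depends only on $|t_1|$ and $|t_2|$, so Lemma~\ref{lem:H} allows us to replace $H$ by $H_0$. Minimising $a$ subject to $|t_1|+|t_2|\ge2k/\pi$ gives
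\begin{equation}\label{eq:b}
b(k)=(1+o(1))\,\gamma_{\bm s}\Big(\frac\pi{2k}\Big)^{2s},\qquad k\to\infty .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\rho=\rho_-$, and write $\|h\|_a^2:=(4\pi^2)^{-1}\int a(\bm t)|\sL h(\bm\theta+i\bm t)|^2d\bm t$. Fix $\varepsilon\in(0,1/4)$. Constants may depend on $\varepsilon$ and on the class, but not on $n$.

\emph{Step 1: two hypotheses.} Let $\varphi$ be the density of $\mathrm N(\bm m,v^2\mathrm{Id})$. Fix $A>q|\bm\theta|+1$, and let $p_0$ be the convolution of $\varphi$ with the density proportional to $e^{-A(|y_1|+|y_2|)}$. We choose $\bm m$ and $v$ so that
\[
\|\varphi\|_a,\ \|p_0\|_a\le\varepsilon\sqrt L\qquad\text{and, if }\bm\theta\ne\bm0,\qquad\int w^q\varphi,\ \int w^qp_0\le\tfrac12 .
\]
For $\bm\theta=\bm0$ it suffices to take $v$ large. For $\bm\theta\ne\bm0$ take $v=1$ and $w(\bm m)$ small, since translation by $\bm m$ multiplies these quantities by $w(\bm m)$ and $w(\bm m)^q$, respectively.

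Let $\bm e$ be the unit vector of a coordinate in which $\bm c$ is minimal. Let $\bm y_0:=-r\bm e$ with $r\ge0$, where $r=0$ if $\kappa=1$. Put $R:=w(\bm y_0)\ge1$. By \eqref{eq:eta}, $e^{r/2}=R^{2\kappa}$. For $\bm\tau\in\R^2$ and $0<\nu\le1$ define
\begin{align*}
\bar p&:=(1-\tfrac12R^{-q})\,p_0+\tfrac12R^{-q}\varphi(\cdot-\bm y_0),\\
h(\bm y)&:=\tfrac\nu2R^{-q}\varphi(\bm y-\bm y_0)\sin\langle\bm\tau,\bm y-\bm y_0-\bm m\rangle .
\end{align*}
The functions $p_\pm:=\bar p\pm h$ are densities with $p_\pm\ge p_0/2$ and $\int w^qp_\pm\le1\le M$. Also $\|\bar p\|_a\le2\varepsilon\sqrt L$. By the Riemann--Lebesgue lemma, uniformly in $\nu$ and $R$,
\begin{equation}\label{eq:hsize}
\|wh\|_2^2=\big(\tfrac18\|w\varphi\|_2^2+o(1)\big)\nu^2R^{2-2q},\qquad|\bm\tau|\to\infty .
\end{equation}
Let $d(\bm t):=\min(|\bm t-\bm\tau|,|\bm t+\bm\tau|)$. For each fixed $\bm\vartheta\in\R^2$, the Laplace transform of the normal density gives
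\begin{equation}\label{eq:Lh}
|\sL h(\bm\vartheta+i\bm t)|\le C\nu R^{-q}e^{\langle\bm\vartheta,\bm y_0\rangle}e^{-v^2d(\bm t)^2/2}.
\end{equation}
Under $(\mathbf O)$ we have $a(\bm t)\le(1+\varepsilon)a(\bm\tau)+C(1+d(\bm t))^C$. Under $(\mathbf S)$ we have $a(\bm t)\le a(\bm\tau)e^{Cd(\bm t)}$. So \eqref{eq:hsize} and \eqref{eq:Lh} with $\bm\vartheta=\bm\theta$ give, for large $|\bm\tau|$,
\begin{equation}\label{eq:ha}
\|h\|_a^2\le\begin{cases}(1+2\varepsilon)\,a(\bm\tau)\|wh\|_2^2&\text{under }(\mathbf O),\\ C\,a(\bm\tau)\|wh\|_2^2&\text{under }(\mathbf S).\end{cases}
\end{equation}
Both hypotheses belong to the ellipsoid as soon as $\|h\|_a\le(1-2\varepsilon)\sqrt L$.

\emph{Step 2: the information bound.} The law of $\bm D_1$ is symmetric, so $(\sgn(D_{1,1}D_{1,2}),\log\bm Y_1)$ is sufficient. If $\log\bm X_1$ has density $p$, this statistic has sub-densities $p*e_\rho^+$ and $p*e_\rho^-$. We have
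\[
e_\rho^\pm(\bm y)\ge C^{-1}e^{(y_1+y_2)/2}\ \text{ for }y_1,y_2\le0,\qquad p_0(\bm y)\ge C^{-1}e^{-A(|y_1|+|y_2|)}.
\]
Hence $(p_0*e_\rho^\pm)(\bm y)\ge C^{-1}\prod_l\min(e^{y_l/2},e^{-Ay_l})$. With $\Theta:=\{-1/4,A/2\}^2$ this means
\[
\frac1{(p_0*e_\rho^\pm)(\bm y)}\le C\sum_{\bm\vartheta\in\Theta}e^{2\langle\bm\vartheta,\bm y\rangle}.
\]
Let $\mathcal D$ be the chi-square divergence between the two laws of $\bm D_1$. By Plancherel's identity,
\begin{equation}\label{eq:chi}
\mathcal D\le C\sum_{\pm}\sum_{\bm\vartheta\in\Theta}\int_{\R^2}\big|(\sL h\cdot m_\rho^\pm)(\bm\vartheta+i\bm t)\big|^2d\bm t
\le C\nu^2R^{2\kappa-2q}(2+|\bm\tau|)^{2N}e^{-2H(\bm\tau)} .
\end{equation}
The second inequality uses \eqref{eq:up}, \eqref{eq:Lh}, $H(\bm t)\ge H(\bm\tau)-\pi d(\bm t)$, and $e^{2\langle\bm\vartheta,\bm y_0\rangle}\le e^{r/2}=R^{2\kappa}$.

If $n\mathcal D\to0$, the total variation distance between the two laws of the sample tends to zero. For any estimate, the two squared errors sum to at least $2\|wh\|_2^2$. Integrating against the minimum of the two laws gives
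\begin{equation}\label{eq:twopoint}
\mathcal R_n^\circ\ge(1-o(1))\|wh\|_2^2 .
\end{equation}

\emph{Step 3: the case $(\mathbf O)$.} Take $r=0$ and $k=\ell/2+\sqrt\ell$. Let $\bm\tau$ minimise $a$ on $\{H\ge k\}$. Then $|\bm\tau|\to\infty$, and $|\bm\tau|\le\ell^C$ by \eqref{eq:b}. Choose $\nu$ such that
\[
\|wh\|_2^2=\frac{(1-2\varepsilon)^2}{1+2\varepsilon}\,L\,b(k).
\]
For large $n$ we have $\nu\le1$ by \eqref{eq:hsize}, and the hypotheses are admissible by \eqref{eq:ha}. By \eqref{eq:chi}, $n\mathcal D\le\ell^Ce^{-2\sqrt\ell}\to0$. The claim follows from \eqref{eq:twopoint} and \eqref{eq:b} on letting $\varepsilon\to0$.

\emph{Step 4: the case $(\mathbf S)$.} Put $\psi:=(n\ell^{2N+1})^{-1/(1+\lambda+\eta)}$. Choose $\bm\tau$ with $H(\bm\tau)=\lambda|\bm\tau|_*$ and $a(\bm\tau)=1/\psi$. Let $\nu_0>0$ be a small constant. If $\kappa=1$, take $R=1$ and $\nu=\nu_0\sqrt\psi$. If $\kappa<1$, take $\nu=\nu_0$ and choose $r$ such that $R^{2-2q}=\psi$.

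In both cases $\nu^2R^{2-2q}=\nu_0^2\psi$ and $R^{2\kappa-2}=\psi^\eta$. By \eqref{eq:hsize} and \eqref{eq:ha}, $\|h\|_a^2\le C\nu_0^2$, so the hypotheses are admissible for small $\nu_0$. By \eqref{eq:chi},
\[
n\mathcal D\le Cn\ell^{2N}\psi^{1+\eta+\lambda}=C/\ell\to0 .
\]
Now \eqref{eq:twopoint} and \eqref{eq:hsize} give $\mathcal R_n^\circ\ge\psi/C$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mm}]
Only the upper bounds remain. On the event $H(\bm t+\bm Z)>k$ we have $1/a(\bm t)\le b(k-\pi|\bm Z|)$. Therefore
\[
\|f-f_k\|_{\bm c}^2\le L\sup_{\bm t}\frac{\PP(H(\bm t+\bm Z)>k)}{a(\bm t)}\le L\,\E\,b(k-\pi|\bm Z|).
\]
Under $(\mathbf O)$ the expectation is at most $b(k-\pi\sqrt k)+e^{-k/2}$. Moreover $\sigma_{k_n}$ decreases faster than every power of $1/\ell$. Theorem~\ref{thm:upper} and \eqref{eq:b} give (i). Under $(\mathbf S)$ the expectation is at most $Ce^{-2k/\lambda}$. Theorem~\ref{thm:adapt} with $k=\lfloor\lambda\ell/(2+2\lambda+2\eta)\rfloor$ gives (ii).
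\end{proof}

\subsection{Proofs of Section \ref{sec:ex}}

\begin{proof}[Proof of Proposition \ref{prop:limits}]
(i) We start with the degenerate common correlation $-1/2$. Then we may write $|\xi_l|=|\bm Z|\,|\sin(\phi-l\pi/3)|$, where $\phi$ is uniform on $(0,\pi)$ and independent of $|\bm Z|$. The product of the three sines has modulus $|\sin3\phi|/4$. For $2t_l=\tau+v_l$, the moment in question equals $\pi^{-1}\E|\bm Z|^{i(3\tau+v_1+v_2+v_3)}$, which never vanishes, times
\[
I_\tau(\bm v):=\int_0^\pi\big(\tfrac14|\sin3\phi|\big)^{i\tau}\prod_{l=1}^3|\sin(\phi-l\pi/3)|^{iv_l}\,d\phi .
\]
The phase $\log|\sin3\phi|$ is stationary at $\pi/6$, $\pi/2$ and $5\pi/6$, with value $0$ and second derivative $-9$. At these points the moduli of the three sines are the three arrangements of $(1,\frac12,\frac12)$. Neighbourhoods of the zeros of $\sin3\phi$ contribute $O(1/\tau)$, by one integration by parts. The method of stationary phase gives, locally uniformly in $\bm v$ as $\tau\to\infty$,
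\[
\sqrt\tau\,4^{i\tau}\,2^{i(v_1+v_2+v_3)}I_\tau(\bm v)\longrightarrow\tfrac13\sqrt{2\pi}\,e^{-i\pi/4}\,\big(2^{iv_1}+2^{iv_2}+2^{iv_3}\big).
\]
Set $v_3=0$. The limit vanishes at $(v_1,v_2)=(2\pi/3,-2\pi/3)/\log2$, and its Jacobian there is non-zero. So it has a non-zero winding number along a small circle around this point. The same is true of the moment for a fixed large $\tau$. The moment is jointly continuous in $\bm t$ and the correlation, so the winding number persists for correlations slightly above $-1/2$. For these the normal vector is non-degenerate, and the moment has a zero inside the circle.

(ii) Let $\bm X'$ be a non-degenerate log-normal vector, $\bm U\sim g_\rho$ and $\bm U'\sim g_{\rho'}$, all independent. Let $f$ and $f'$ be the densities of $\bm X'\bm U'$ and $\bm X'\bm U$. They differ, since $\E(U_1U_2)=1+2\rho^2$. In both models $\bm Y_1$ has the law of $\bm X'\bm U\bm U'$.

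(iii) Let $\Sigma^{-1}$ be a $2\times2$ Wishart matrix with three degrees of freedom and identity scale. Let $\Sigma':=\mathrm{Id}/S$, where $S$ is chi-square with two degrees of freedom. Both mixtures $\mathrm N(\bm0,\Sigma)$ and $\mathrm N(\bm0,\Sigma')$ have density proportional to $(1+|\bm x|^2)^{-2}$. Multiply their coordinates by the square roots of those of an independent $\bm X'$ as in (ii). The resulting returns have the same law. Their volatilities $(X_1'\Sigma_{11},X_2'\Sigma_{22})$ and $(X_1'/S,X_2'/S)$ both have densities. These densities differ, because $\Sigma_{11}\ne\Sigma_{22}$ almost surely and the Mellin transform of $\bm X'$ has no zeros.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BG} D.~Belomestny and A.~Goldenshluger.
Nonparametric density estimation from observations with multiplicative measurement errors.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 56:36--67, 2020.

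\bibitem{BMa} S.~Brenner Miguel.
Anisotropic spectral cut-off estimation under multiplicative measurement errors.
\emph{J. Multivariate Anal.}, 190:104990, 2022.

\bibitem{BM} S.~Brenner Miguel.
Volatility density estimation by multiplicative deconvolution.
arXiv:2210.00054, 2022.

\bibitem{BMCJ} S.~Brenner Miguel, F.~Comte, and J.~Johannes.
Spectral cut-off regularisation for density estimation under multiplicative measurement errors.
\emph{Electron. J. Stat.}, 15:3551--3573, 2021.

\bibitem{BN} D.~Bump and E.~K.-S. Ng.
On Riemann's zeta function.
\emph{Math. Z.}, 192:195--204, 1986.

\bibitem{BT} C.~Butucea and A.~B. Tsybakov.
Sharp optimality in density deconvolution with dominating bias, I and II.
\emph{Theory Probab. Appl.}, 52:24--39 and 237--249, 2008.

\bibitem{CGC} F.~Comte and V.~Genon-Catalot.
Penalized projection estimator for volatility density.
\emph{Scand. J. Stat.}, 33:875--893, 2006.

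\bibitem{CL} F.~Comte and C.~Lacour.
Anisotropic adaptive kernel deconvolution.
\emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 49:569--609, 2013.

\bibitem{Dan} J.~Danielsson.
Multivariate stochastic volatility models: estimation and a comparison with VGARCH models.
\emph{J. Empir. Finance}, 5:155--173, 1998.

\bibitem{Efr} S.~Efromovich.
Density estimation for the case of supersmooth measurement error.
\emph{J. Amer. Statist. Assoc.}, 92:526--535, 1997.

\bibitem{Fan} J.~Fan.
On the optimal rates of convergence for nonparametric deconvolution problems.
\emph{Ann. Statist.}, 19:1257--1272, 1991.

\bibitem{HRS} A.~Harvey, E.~Ruiz, and N.~Shephard.
Multivariate stochastic variance models.
\emph{Rev. Econ. Stud.}, 61:247--264, 1994.

\bibitem{Hil} E.~Hille.
\emph{Ordinary Differential Equations in the Complex Domain}.
Wiley, 1976.

\bibitem{Lep} O.~V. Lepskii.
On a problem of adaptive estimation in Gaussian white noise.
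\emph{Theory Probab. Appl.}, 35:454--466, 1990.

\bibitem{LTT} J.~Li, V.~Todorov, and G.~Tauchen.
Volatility occupation times.
\emph{Ann. Statist.}, 41:1865--1891, 2013.

\bibitem{MS} R.~Maillet and G.~Szymanski.
Estimation of the invariant measure of a multidimensional diffusion from noisy observations.
arXiv:2404.12181, 2024.

\bibitem{Nab} S.~Nabeya.
Absolute moments in 2-dimensional normal distribution.
\emph{Ann. Inst. Statist. Math.}, 3:2--6, 1951.

\bibitem{Pin} I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Ann. Probab.}, 22:1679--1706, 1994.

\bibitem{Pol} G.~P\'olya.
Bemerkung \"uber die Integraldarstellung der Riemannschen $\xi$-Funktion.
\emph{Acta Math.}, 48:305--317, 1926.

\bibitem{vES} B.~van Es and P.~Spreij.
Estimation of a multivariate stochastic volatility density by kernel deconvolution.
\emph{J. Multivariate Anal.}, 102:683--697, 2011.

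\bibitem{vESvZ} B.~van Es, P.~Spreij, and H.~van Zanten.
Nonparametric volatility density estimation.
\emph{Bernoulli}, 9:451--465, 2003.

\end{thebibliography}
\end{document}
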